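\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NN}{{\mathbb N}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\cC}{{\mathcal C}}

\title{A Short Proof of Consistency of Maximum Likelihood Estimation\\ for Eventually Time-Invariant MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Ornik and Topcu that change-conscious maximum likelihood estimation recovers, with probability $1$, the transition probabilities of an eventually time-invariant Markov decision process. The proof rests on one observation: mixing an estimate with a fixed deterministic transition can only slow its rate of change. Differentiating the likelihood along this mixture places the estimate within $N/n$ of the observed frequencies, where $N$ is the time at which the dynamics stop changing and $n$ is the number of samples. The theorem then follows from the law of large numbers. The same estimate yields Ornik and Topcu's bounds on uncertainty and extends their upper bound to eventually time-invariant dynamics. We also prove their theorem on exact learning in finite time by a single comparison of likelihoods.
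\end{abstract}

\section{Introduction}

An agent that learns its dynamics during a long mission has to decide how much to trust old observations. If the environment never changes, all observations are equally relevant, and the frequencies of outcomes converge to the true transition probabilities. If it does change, those frequencies blend current dynamics with obsolete ones. To address this difficulty, \citet{OT21} introduced the \emph{change-conscious maximum likelihood estimate} (CCMLE) for time-varying Markov decision processes (TVMDPs). Among all models obeying known bounds on the rate of change, the CCMLE selects one that best explains the agent's path.

The main guarantee for this estimate is consistency: if the dynamics are known to stop changing at some time, the CCMLE converges to their final value \citep[Theorem~4]{OT21}. The difficulty is that the estimate is defined by a constrained optimization problem which couples early and late observations, and whose solutions may be nonunique or lie on the boundary. The original proof, in the tradition of \citet{Wald49}, passes to a limiting optimization problem. It bounds the relevant estimates away from zero, relates the two problems through four comparisons of objective values, solves the limiting problem, and deduces convergence of the optimizers from convergence of the values.

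This paper replaces those steps with one derivative, taken at a fixed sample size. The resulting inequality holds on every path and for every maximizer. The only outside result we use is the strong law of large numbers, which the original proof also needs.

The work of \citet{OT21} is the closest to ours, and we know of no other proof of their theorem. Further related work includes the following:
\begin{itemize}
\item Extensions of the CCMLE to partial observations \citep{PLMO24} and intermittent observations \citep{MO26}, which concentrate on planning and regret rather than consistency.
\item Optimality conditions for mixtures. Differentiating a log-likelihood toward a point mass is a classical device; see \citet{Lin83}, and the analogous condition for log-optimal portfolios in \citet[Section~16.2]{CT06}. We borrow this device. Our contribution is to notice that it respects the rate constraints and that it alone confines the CCMLE to a small simplex.
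\item Consistency in convex statistical models \citep{Pfa88,vdG93,Pat01}, where convex combinations of the estimate and the true or best-fitting density serve as competitors. Our competitors do not involve the true model.
\end{itemize}

The paper is arranged as follows:
\begin{itemize}
\item Section~\ref{sec:problem} defines the CCMLE and reduces it to a single state-action pair.
\item Section~\ref{sec:conv} presents the results on convergence.
\begin{itemize}
\item Lemma~\ref{lem:key} bounds the CCMLE by transition counts.
\item Theorem~\ref{thm:main} is the consistency theorem, with an added finite-sample bound.
\item Theorem~\ref{thm:finite} is the theorem on exact learning in finite time.
\end{itemize}
\item Section~\ref{sec:unc} applies Lemma~\ref{lem:key} to the uncertainty of the estimate.
\item Appendix~\ref{app} contains all proofs, beginning with the proof of consistency.
\end{itemize}

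\noindent\textit{Notation.} We write $\NN_0=\{0,1,\ldots\}$. For a finite set $S$, $\Delta\subseteq\RR^S$ is the set of probability distributions on $S$, and $e_j\in\Delta$ is the point mass at $j\in S$. The maximum norm and the Euclidean norm are $\|\cdot\|_\infty$ and $\|\cdot\|_2$.

\section{Problem Statement}
\label{sec:problem}

A TVMDP consists of a finite state set $S$, a finite action set $A$, and distributions $P(s,a,\cdot,t)\in\Delta$ for $s\in S$, $a\in A$, $t\in\NN_0$. At time $t$, the agent is in state $s_t$ and selects an action $a_t$ by an arbitrary, possibly randomized, policy that depends on its past. Given the history $(s_0,a_0,\ldots,s_t,a_t)$, the next state has distribution $P(s_t,a_t,\cdot,t)$. The agent does not know $P$, but knows numbers $\varepsilon_t\in[0,1]$ such that
\begin{equation}
\label{eq:rate}
\|P(s,a,\cdot,t+1)-P(s,a,\cdot,t)\|_\infty\leq\varepsilon_t\qquad\text{for all } s,a,t.
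\end{equation}

\begin{definition}[\citealp{OT21}]
A \emph{CCMLE at time $T$}, denoted by $\tilde P^T$, is any maximizer of
\[
\prod_{t=0}^{T-1}\tilde P(s_t,a_t,s_{t+1},t)
\]
over all families $\tilde P(s,a,\cdot,t)\in\Delta$, $0\leq t\leq T$, that satisfy the bounds \eqref{eq:rate} for $t<T$.
\end{definition}

A maximizer exists by compactness. The distributions at $t=T$ are needed only in Section~\ref{sec:unc}. Including them does not restrict the earlier ones, since they do not enter the likelihood and may repeat those at time $T-1$.

Fix a pair $(s,a)$. A \emph{visit} is a time $t$ with $(s_t,a_t)=(s,a)$, and its \emph{outcome} is $s_{t+1}$. Let $V$ be the set of visits before time $T$, let $n=\#(s,a)=|V|$, and let $\#(s,a,j)$ count those visits with outcome $j$. Call a sequence $q=(q_0,\ldots,q_T)$ in $\Delta$ \emph{admissible} if $\|q_{t+1}-q_t\|_\infty\leq\varepsilon_t$ for all $t<T$, and set
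\[
L(q)=\prod_{t\in V}q_t(s_{t+1}).
\]
The full likelihood is the product of these expressions over all pairs, and no constraint links different pairs. Its maximum is positive because the constant uniform model is feasible. Thus, for every CCMLE,
\begin{equation}
\label{eq:opt}
q_t=\tilde P^T(s,a,\cdot,t)\ \text{ maximizes $L$ among admissible sequences, and } L(q)>0.
\end{equation}
Our task is to determine how the last terms of such a sequence behave as observations accumulate. Property \eqref{eq:opt} is all that we will use about the estimate.

\section{Convergence of the Estimate}
\label{sec:conv}

We first consider \emph{eventually time-invariant} dynamics, meaning that $\varepsilon_t=0$ from some time $N$ onward. For $T\geq N$, let $m\leq N$ be the number of visits before time $N$, and let
\[
k_j=|\{t\in V \mid t\geq N,\ s_{t+1}=j\}|,\qquad\text{so that}\qquad\sum_{j\in S}k_j=n-m.
\]

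\begin{lemma}
\label{lem:key}
Suppose that $\varepsilon_t=0$ for $t\geq N$, and let $T\geq N$. Let $q$ be as in \eqref{eq:opt}, and write $p=q_N=\cdots=q_T$. Then
\[
k_j\leq n\,p(j)\leq k_j+m\qquad\text{for every } j\in S.
\]
\end{lemma}

In words, the estimate counts each late observation at full weight, and only the weight of the $m$ early observations can be reassigned. If an outcome $j$ received less than its share $k_j/n$, shifting a little probability toward $j$ \emph{at all times simultaneously} would raise the likelihood. Such a shift shrinks every increment of the sequence, so the rate constraints cannot prevent it. For $N=0$, the lemma says that the CCMLE is the usual frequency estimate, which is Proposition~3 of \citet{OT21}.

Since $m$ stays bounded while $n$ grows, the main theorem follows at once. Part (a) below is Theorem~4 of \citet{OT21}, and part (b) is an additional conclusion.

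\begin{theorem}
\label{thm:main}
Let $N\in\NN_0$ be such that $\varepsilon_t=0$ for $t\geq N$. Under any policy, the following hold for all $s,s'\in S$, $a\in A$, and all choices of CCMLEs.
\begin{enumerate}
\item[(a)] With probability $1$, if $\#(s,a)\to\infty$ as $T\to\infty$, then
\[
\tilde P^T(s,a,s',T-1)\longrightarrow P(s,a,s',N).
\]
The limit equals $P(s,a,s',T-1)$ for every $T>N$.
\item[(b)] On every path, whenever $T>N$ and $\#(s,a)\geq1$,
\[
\left|\tilde P^T(s,a,s',T-1)-\frac{\#(s,a,s')}{\#(s,a)}\right|\leq\frac{N}{\#(s,a)}.
\]
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:key} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app}. Neither requires the transition probabilities to be positive or the maximizer to be unique. The bound in (b) is independent of $|S|$ and of $\varepsilon_0,\ldots,\varepsilon_{N-1}$.

The companion result, Theorem~5 of \citet{OT21}, concerns an agent that is never told that the changes have ended. If a transition becomes deterministic, the agent nevertheless learns it exactly.

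\begin{theorem}
\label{thm:finite}
Suppose that all $\varepsilon_t$ equal $\varepsilon\in(0,1]$, and that $P(s,a,s',t)=1$ from time $N\in\NN_0$ onward. With probability $1$, every visit $T\geq N+1/\varepsilon$ to $(s,a)$ satisfies $\tilde P^{T+1}(s,a,s',T)=1$.
\end{theorem}

Our proof retains the original idea of raising the probability of $s'$ as fast as the constraints allow. The original argument does so visit by visit, comparing solutions of successive optimization problems and redistributing the remaining probability through a recursion over states. We use a single competitor, which travels to $e_{s'}$ along a straight line. Neither the induction over visits nor the recursion is then needed.

We next turn from the accuracy of the estimate to its stability.

\section{Bounds on Uncertainty}
\label{sec:unc}

To guide exploration, \citet{OT21} measure both how far apart two equally likely estimates can be and how far one more observation can move an estimate. Their definition can be written as follows.

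\begin{definition}
Fix $(s,a)$, the observations up to time $T$, and $t\leq T$. Let $\cC$ be the set of distributions $\tilde P^T(s,a,\cdot,t)$ over all CCMLEs. For $j\in S$, let $\cC_j$ be the set of distributions $\tilde P^{T+1}(s,a,\cdot,t)$ over all CCMLEs obtained by adding to the data a visit to $(s,a)$ at time $T$ with outcome $j$. The \emph{uncertainty} is
\[
U^t(s,a)=\max\Bigl\{\|x-y\|_2 \Bigm| x\in\cC,\ y\in\cC\cup\bigcup_{j\in S}\cC_j\Bigr\}.
\]
\end{definition}

The added visit need not continue the agent's path. This is harmless, since neither \eqref{eq:opt} nor Lemma~\ref{lem:key} uses that the observed transitions form a path. The lemma places $\cC$ and all the sets $\cC_j$ in one small copy of $\Delta$, which gives the following result.

\begin{theorem}
\label{thm:unc}
Suppose that the rate bounds vanish from time $N$ onward, and let $N\leq t\leq T$. With $m\leq N$ denoting the number of visits to $(s,a)$ before time $N$,
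\[
U^t(s,a)\leq\frac{\sqrt2\,(1+m)}{1+\#(s,a)}.
\]
If $N=0$, then also $U^t(s,a)\geq\sqrt{1-1/|S|}\,\big/\,(1+\#(s,a))$.
\end{theorem}

The case $N=0$ is Theorem~10 of \citet{OT21}, with the same constants. For $N>0$, their Remark~11 observes that the uncertainty tends to zero but gives no rate. Theorem~\ref{thm:unc} shows that the initial period of change costs at most a factor of $1+N$ in the upper bound.

\section{Conclusions}

Consistency of the CCMLE follows from two features of its feasible set: every admissible sequence is constant after time $N$, and mixing with a constant point mass preserves admissibility. Together they tie the estimate to the transition counts on every path, which gives both convergence and the bounds on uncertainty. Lemma~\ref{lem:key} and Theorem~\ref{thm:main} therefore remain valid, with the same proofs, if the rate of change is measured in any other norm. We have not addressed error bounds for dynamics that change forever.

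\appendix
\section{Proofs of Theoretical Results}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We first show that $k_j\leq np(j)$. We may assume $k_j>0$, in which case $p(j)>0$ because $L(q)>0$. For $\lambda\in[0,1)$, the sequence
\[
q^\lambda_t=(1-\lambda)q_t+\lambda e_j
\]
is admissible, as its increments are $1-\lambda$ times those of $q$. By optimality of $q$,
\[
0\;\geq\;\frac{d}{d\lambda}\log L(q^\lambda)\Big|_{\lambda=0^+}
=\sum_{t\in V}\frac{e_j(s_{t+1})}{q_t(s_{t+1})}-n
\;\geq\;\frac{k_j}{p(j)}-n,
\]
where the last step drops the nonnegative terms with $t<N$. Hence the numbers $np(j)-k_j$, $j\in S$, are nonnegative. Their sum is $m$, so each is at most $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T>N$ and $n\geq1$. Both $\tilde P^T(s,a,s',T-1)$ and $\#(s,a,s')/n$ lie in the interval
\begin{equation}
\label{eq:interval}
\left[\frac{k_{s'}}{n},\ \frac{k_{s'}+m}{n}\right],
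\end{equation}
the former by Lemma~\ref{lem:key} and the latter by counting. Since $m\leq N$, this proves (b).

By \eqref{eq:rate}, the outcomes of successive visits from time $N$ onward are independent draws from $\mu=P(s,a,\cdot,N)$.\footnote{We recall why this standard fact holds under any policy. Let $\tau_i\leq\infty$ be the time of the $i$-th such visit. Set $Y_i=s_{\tau_i+1}$ if $\tau_i<\infty$, and otherwise let $Y_i$ be a fresh independent draw from $\mu$. For finite $t$, the event $\{\tau_i=t,\ Y_1=y_1,\ldots,Y_{i-1}=y_{i-1}\}$ is determined by the history up to $a_t$, so $Y_i$ has conditional law $\mu$ on it. For $t=\infty$ the same conclusion holds by construction. Summing over $t$ shows that the $Y_i$ are independent with law $\mu$. When there are infinitely many visits, they are exactly the observed outcomes.}
By the strong law of large numbers, $k_{s'}/(n-m)\to\mu(s')$ almost surely on the event $n\to\infty$. Since $m\leq N$, both endpoints of \eqref{eq:interval} then tend to $\mu(s')$, which proves (a).
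\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
With probability $1$, all visits from time $N$ onward have outcome $s'$. Let $T\geq N+1/\varepsilon$ be a visit, and apply \eqref{eq:opt} at time $T+1$, so that $q_t=\tilde P^{T+1}(s,a,\cdot,t)$ and $T\in V$.

Let $r$ agree with $q$ up to time $N$, then move along the segment from $q_N$ to $e_{s'}$ at speed $\varepsilon$ in the maximum norm, and stop on arrival. This sequence is admissible. Since $\|x-e_{s'}\|_\infty=1-x(s')$ for all $x\in\Delta$, we have
\[
r_t(s')=\min\{1,\ q_N(s')+(t-N)\varepsilon\}\geq q_t(s')\qquad\text{for } t\geq N,
\]
where the inequality holds because $q$ is admissible. Each factor of $L(r)$ is thus at least the corresponding factor of $L(q)$, which is positive. As $L(r)\leq L(q)$, corresponding factors are equal. The factor at time $T$ gives $q_T(s')=r_T(s')=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unc}]
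Let $n$ and $k=(k_i)_{i\in S}$ be the counts for the original data. Adding a visit at time $T\geq N$ with outcome $j$ replaces them by $n+1$ and $k+e_j$. By Lemma~\ref{lem:key}, every $x$ in $\cC$ or in any $\cC_j$ therefore satisfies $(n+1)x(i)\geq k_i$ for all $i$. The entries of $(n+1)x-k$ sum to $m+1$, so
\[
x\in\frac{k}{n+1}+\frac{m+1}{n+1}\,\Delta.
\]
The Euclidean diameter of $\Delta$ is at most $\sqrt2$, which gives the upper bound.

Now let $N=0$, so that $m=0$. Take $x\in\cC$, a state $j$ with $x(j)\leq1/|S|$, and $y\in\cC_j$. Lemma~\ref{lem:key} gives $nx=k$ and $(n+1)y=k+e_j$, and hence $(n+1)(y-x)=e_j-x$. Since $\|x\|_2^2\geq1/|S|$,
\[
(n+1)^2\|y-x\|_2^2=1-2x(j)+\|x\|_2^2\geq1-\frac1{|S|}.\qedhere
\]
\end{proof}

\end{document}
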